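# Emergent quantum state designs on scattered spins in logarithmic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring all but $N_A$ spins of the self-dual kicked Ising chain leaves an ensemble of pure states on the rest. Ho and Choi proved that, for an infinite bath, this ensemble is Haar random after $N_A$ periods if the unmeasured spins form a block at the end of the chain. We ask what happens when they are scattered along it. For longitudinal fields $g\notin\mathbb Z\pi/8$, and in the limit where every measured stretch is infinitely long, we prove that the $k$-th moment after $t$ periods lies at trace distance
$$(1+o(1))\,\operatorname{erf}\!\big(\sqrt{k(k-1)N_A}\,/\,2^{t+2}\big)$$
from its Haar value. Here $N_A\to\infty$ with $k\ge2$, $\log k=o(N_A)$ and $1\le t\le N_A/7$. The subsystem thermalizes in one period, and it becomes an approximate $k$-design after $\frac12\log_2N_A+\log_2k+O(1)$ periods of a circuit that contains no randomness. A single interval needs a time linear in $N_A$. The proof extends to unions of many intervals, and rests on an exact factorization of the unnormalized moments of order $k\le2^t$ into commuting operators.

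---

*Introduction.* A subsystem of a chaotic quantum system relaxes to a thermal mixed state. If the rest of the system is measured, that mixed state is resolved into pure states labelled by the outcomes, which form the projected ensemble [1,2]. The approach of this whole distribution to a universal form is called deep thermalization. Ho and Choi [3] proved that it occurs in the kicked Ising chain: the first $N_A$ spins of an infinite chain acquire exactly the Haar distribution at time $t=N_A$. Later work treated other dual-unitary circuits [4,5], an interval in the bulk [6], and, under additional assumptions, finite baths [7].

In these works the subsystem is a single interval. It then needs a time of order $N_A$ just to become maximally mixed, because entanglement enters only through its ends. This delay can hide the time that the higher moments themselves require. We therefore ask: how long do $N_A$ spins take to deep thermalize if they are far apart? Disjoint regions are known to thermalize faster in the ordinary sense [8]. A design is more demanding, since the distant spins must also become entangled with one another, and at short times only the measurement can do that.

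We answer the question for the model of Ref. [3], taking the separations to infinity first. The first moment is thermal after one period. For $k\ge2$ with $\log k=o(N_A)$, the $k$-th moment stays almost perfectly distinguishable from the Haar moment until $t\approx\log_2(k\sqrt{N_A})$. It then relaxes within a few periods, along a curve that we determine exactly for large $N_A$.

The closest earlier results concern systems built from random gates. Random circuits form designs of fixed order in logarithmic depth [9]. For random matrix product states of bond dimension $\chi$ on $n$ sites, Lami, De Nardis and Turkeshi [10] found numerically that the frame potential is governed by $k(k-1)n/\chi^2$. The variable $n/\chi^2$ also appears in a replica analysis of measured circuits of Haar-random gates [11], and Ref. [12] gives a related large-$\chi$ expansion. The scale of our threshold is thus anticipated by these works. What is new here is that a clean Floquet chain attains it, and that the trace distance itself can be found rigorously, with its constant, for growing $k$ and with the Born weights included.

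*Projected ensembles on scattered subsystems.* Let $A$ be a union of $m$ intervals $I_1,\dots,I_m$ in an open chain of $N$ qubits, ordered from left to right. Their lengths are $\ell_j\ge1$, and $N_A=\sum_j\ell_j$. The complement $B$ consists of $m+1$ stretches. By the thermodynamic limit (TDL) we mean that all $m+1$ stretches become infinitely long, with the $\ell_j$ and the time fixed.

Measuring $B$ in the computational basis gives an outcome $z_B$ with probability $p(z_B)$ and leaves a state $|\psi(z_B)\rangle$ on $A$. We compare the moments of this ensemble with those of a Haar-random state:
$$\rho^{(k)}_{\mathcal E}=\sum_{z_B}p(z_B)\big(|\psi(z_B)\rangle\langle\psi(z_B)|\big)^{\otimes k},\qquad \Delta^{(k)}=\tfrac12\big\|\rho^{(k)}_{\mathcal E}-\rho^{(k)}_{\rm Haar}\big\|_1 .$$
The ensemble is an $\epsilon$-approximate $k$-design if $\Delta^{(k)}\le\epsilon$. Tracing out copies shows that $\Delta^{(k)}$ is nondecreasing in $k$.

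*Model and results.* As in Ref. [3], the measured state is $|\Psi(t)\rangle=U_F^t|+\rangle^{\otimes N}$, where
$$U_F=e^{-i\frac\pi4\sum_iY_i}\,e^{-i\left[\frac\pi4\sum_{i<N}Z_iZ_{i+1}+g\sum_iZ_i+\frac\pi4(Z_1+Z_N)\right]}$$
and $X,Y,Z$ are the Pauli matrices. For $k\ge2$ define
$$v_j=\binom k2\frac{2^{\ell_j}-1}{4^t},\qquad \sigma^2=\sum_{j=1}^mv_j,\qquad m_*=\frac{\sigma^2}{\max_jv_j}.\tag{1}$$
The number $m_*\le m$ depends only on the lengths, and equals $m$ when they are all equal.

**Theorem 1.** *Let $g\notin\mathbb Z\pi/8$, and take the TDL first. Along any sequence of subsystems, times and orders $k\ge2$ such that all $\ell_j\le2t$ and $\log k=o(m_*)$,*
$$\Delta^{(k)}=(1+o(1))\operatorname{erf}\!\big(\sigma/\sqrt8\big)+O\big(k\,0.9^{\,m}\big).\tag{2}$$
*In particular, for $N_A$ isolated spins with $\log k=o(N_A)$ and $1\le t\le N_A/7$,*
$$\Delta^{(k)}=(1+o(1))\operatorname{erf}\!\left(\frac{\sqrt{k(k-1)N_A}}{2^{t+2}}\right).\tag{3}$$

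For $\epsilon\le\frac12$ and $\log(k/\epsilon)=o(N_A)$, isolated spins therefore first form an $\epsilon$-approximate $k$-design at
$$t=\tfrac12\log_2N_A+\log_2(k/\epsilon)+O(1).$$

The proof has three stages. Space-time duality turns each measured stretch into an independent Haar-random unitary on $t$ qubits. The unnormalized moments of the resulting ensemble can be diagonalized exactly, which reduces $\Delta^{(k)}$ to a distance between classical distributions. Their log-likelihood ratio then obeys a martingale central limit theorem. We describe the steps here and give complete proofs in the Supplemental Material.

Put $D=2^t$ and $d=2^{N_A}$. Let $U$ be the operator $U_F$ on a dual chain of $t$ qubits, and let $U(z)=UZ_t^z$ for $z\in\{0,1\}$. For a bit string $z$ write $\mathcal U(z)=U(z_1)U(z_2)\cdots$. Reading the circuit sideways gives, up to a global phase,
$$\langle z|\Psi(t)\rangle=\sqrt{D/2^N}\;\langle0|\,\mathcal U(z)\,|+\rangle,\tag{4}$$
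where $|0\rangle$ and $|+\rangle$ now denote product states of the dual chain. We use the following result.

**Theorem** (Ho and Choi [3, Theorem 2]). *Fix $g\notin\mathbb Z\pi/8$, $t$ and $k$. As $n\to\infty$, the uniform average of $\mathcal U(z)^{\otimes k}\otimes\mathcal U(z)^{*\otimes k}$ over $z\in\{0,1\}^n$ converges to the corresponding Haar average over $\mathrm U(D)$.*

It follows that, in the TDL,
$$\rho^{(k)}_{\mathcal E}=\mathbb E\,\frac{(|\xi\rangle\langle\xi|)^{\otimes k}}{\langle\xi|\xi\rangle^{k-1}},\qquad \langle a_1\cdots a_m|\xi\rangle=\sqrt{D/d}\;\langle0|\,\mathcal U_0K_{a_1}\mathcal U_1\cdots K_{a_m}\mathcal U_m|+\rangle,\tag{5}$$
with independent Haar-random $\mathcal U_j\in\mathrm U(D)$. Here $a_j$ labels a basis of $I_j$.

For $\ell_j\le2t$ this basis can be chosen so that the tensors are matrix units (Lemma 1). The label splits as $a=(s,\mu,\nu)$. Each of $\mu,\nu$ has $\lfloor\ell_j/2\rfloor$ bits, and $s$ is one bit that is present only when $\ell_j$ is odd. Then
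$$K_a=\sqrt{q_j}\;\mathbb 1_{D/q_j}\otimes|s,\mu\rangle\langle s,\nu|,\qquad q_j=2^{\lceil\ell_j/2\rceil}.\tag{6}$$
For an isolated spin, $s$ labels the eigenbasis of $X$.

The norm $\langle\xi|\xi\rangle$ concentrates at 1 exponentially fast in $m$ (Lemma 2). We may therefore replace $\rho^{(k)}_{\mathcal E}$ by
$$\tilde\rho^{(k)}=\mathbb E\,(|\xi\rangle\langle\xi|)^{\otimes k}.$$
Theorem 2 below shows that $\tilde\rho^{(k)}=\Lambda\rho^{(k)}_{\rm Haar}$, where $\Lambda$ is a product of commuting factors. When $\sigma$ is bounded, an interval $I_j$ away from the two ends adds to $\log\Lambda$ an increment with mean about $-v_j/2$ and variance about $v_j$. So $\log\Lambda$ behaves as $\sigma\zeta-\sigma^2/2$, with $\zeta$ a standard normal variable. The trace distance becomes
$$\mathbb E\big(1-e^{\sigma\zeta-\sigma^2/2}\big)_+=\Pr\big(|\zeta|<\sigma/2\big)=\operatorname{erf}\!\big(\sigma/\sqrt8\big).\tag{7}$$

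*Statistics of the unnormalized ensemble.* For $\pi\in S_k$, let $|\pi|$ be $k$ minus the number of cycles of $\pi$. Let $P_j(\pi)$ permute the $k$ copies of $I_1\cup\dots\cup I_j$, with $P_0(\pi)=1$. Define $Q_j(\pi)$ on the $k$ copies of $I_j$ as follows. It permutes the registers $\mu$ by $\pi$, leaves the registers $\nu$ alone, and projects the registers $s$, if present, onto the strings fixed by $\pi$. Set
$$G_j=\sum_\pi D^{-|\pi|}P_j(\pi),\qquad F_j=\sum_\pi\Big(\frac{q_j}{D}\Big)^{|\pi|}P_{j-1}(\pi)\,Q_j(\pi),\qquad\gamma=\prod_{i=0}^{k-1}\Big(1+\frac id\Big).$$

**Theorem 2.** *Let $g\notin\mathbb Z\pi/8$, all $\ell_j\le2t$, and $1\le k\le2^t$. The operators $F_j$, $G_j$ and $\rho^{(k)}_{\rm Haar}$ are Hermitian and commute with one another, and the $G_j$ are positive definite. In the TDL, and in the bases of Eq. (6),*
$$\tilde\rho^{(k)}=\Lambda\,\rho^{(k)}_{\rm Haar},\qquad\Lambda=\gamma\,\frac{F_1F_2\cdots F_m}{G_0G_1\cdots G_m}.\tag{8}$$

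For $k=1$ this gives $\Delta^{(1)}=0$, so isolated spins thermalize at $t=1$. For general $k$, the factors are diagonalized by Young diagrams attached to cuts of the chain. For example, on the isotypic subspace of $P_j$ with diagram $\lambda$, the operator $G_j$ equals $\prod_{\square\in\lambda}(1+c(\square)/D)$, where $c$ is the column index minus the row index.

Measurements of Young diagrams across nested cuts were used in Ref. [13] to test matrix product states. The first-order terms in Eq. (8) are sums of transpositions. For a single cut such sums are familiar from spectrum testing [14] and from martingale proofs of central limit theorems for characters [15].

*Discussion.* For an end block, thermalization and deep thermalization occur at the same instant [3]. They were shown to occur at different times in a model with a random-matrix bath [16]. Theorem 1 shows that in the kicked Ising chain itself their ratio becomes unbounded when only the shape of $A$ is changed. The gain over a single interval is exponential at fixed $k$. Indeed, for one interval Eq. (4) bounds the rank of $\rho^{(1)}_{\mathcal E}$ by $4^t$, so $\Delta^{(k)}\ge1-2^{2t-N_A}$.

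The designs also form long before the projected states have the entanglement of Haar-random states. By Eq. (4), each projected state has at most $t$ bits of entanglement across any left–right cut. Yet for isolated spins at $t=\lceil(\log_2N_A)^2\rceil$, Eq. (3) shows that polynomially many copies distinguish the ensemble from the Haar ensemble only with superpolynomially small advantage. Ensembles of this kind have been engineered in work on pseudoentanglement and computational deep thermalization [17,18]. Here one arises from a clean quench, with no computational assumption.

For $k=2$ and isolated spins, every operator in Eq. (8) is a polynomial in the single-site swaps and the operators $X\otimes X$. Bell measurements on corresponding spins of the two copies therefore attain $\Delta^{(2)}$, up to an error exponentially small in $N_A$.

Our results have two limitations. They give no bound on the separations needed to approach the TDL. They also concern trace distance, and do not assert a design in the stronger sense of relative error. For $k=2$ and isolated spins, $\Lambda$ has the eigenvalue $\gamma(1+2/D)^{N_A}(1+1/D)^{-N_A-1}$, which remains large until $2^t$ is of order $N_A$. It would be interesting to find the profile on a ring, where even one interval relaxes at a different rate [6].

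---

# Supplemental Material

Section I derives the dual representation (4)–(6). Section II proves Theorem 1 from Theorem 2 and Lemmas 2–4. Section III proves Theorem 2, and Section IV proves the lemmas. Throughout, $d_j=2^{\ell_j}$, $n_j=d_1\cdots d_j$ with $n_0=1$, and $C$ denotes an absolute constant.

We use Jucys' identity [19] in the group algebra of $S_k$,
$$\sum_{\pi}x^{|\pi|}\pi=\prod_{\alpha=1}^k\Big(1+x\sum_{\beta<\alpha}(\alpha\beta)\Big),\tag{S1}$$
whose factors commute. In the trivial representation it gives $\sum_\pi x^{|\pi|}\le e^{k^2x/2}$ for $x\ge0$. We also use the standard formula $\rho^{(k)}_{\rm Haar}=(\gamma d^k)^{-1}\sum_\pi P_m(\pi)$.

## I. Dual representation

Up to a phase, $U_F=H^{\otimes N}e^{-ig\sum_iZ_i}\prod_i\mathrm{CZ}_{i,i+1}$, where $H$ is the Hadamard gate [3]. Inserting the computational basis between the layers gives
$$\langle z|\Psi(t)\rangle=2^{-N(t+1)/2}\sum_{c}e^{-ig\sum_u(1-2c_u)}\,(-1)^{\sum_{\{u,u'\}}c_uc_{u'}+\sum_iz_ic_{(i,t)}} .$$
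The bits $c_u$ sit on the vertices of an $N\times t$ grid, and $\{u,u'\}$ runs over its edges. Grouping the bits by their first coordinate gives Eq. (4).

Put $|\xi\rangle=2^{|B|/2}\langle z_B|\Psi(t)\rangle$. Then $\rho^{(k)}_{\mathcal E}$ is the uniform average over $z_B$ of $(|\xi\rangle\langle\xi|)^{\otimes k}/\langle\xi|\xi\rangle^{k-1}$, defined to be zero at $\xi=0$. This is a continuous function of the $m+1$ words $\mathcal U$ belonging to the measured stretches, and it does not depend on their phases. Under the uniform average these words are independent. By the Ho–Choi theorem and the Stone–Weierstrass theorem, they converge in law, modulo phases, to independent Haar unitaries. This proves Eq. (5) with $\mathcal U(a)$ in place of $K_a$.

For $0\le\ell\le2t$ put $r=\lfloor\ell/2\rfloor$. Let $\mathcal A_\ell$ be the algebra generated by all operators on the last $r$ dual sites and, if $\ell$ is odd, by $Z_{t-r}$. Its dimension is $2^\ell$.

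**Lemma 1.** *For $\ell\le2t$ there are unitaries $R,R'$ such that the operators $R\,\mathcal U(a)R'$, $a\in\{0,1\}^\ell$, form an orthonormal basis of $\mathcal A_\ell$ for the inner product $\operatorname{tr}(O^\dagger O')/D$.*

The orthogonality here is the dual form of the maximal entanglement growth found in Ref. [20]. The unitaries $R,R'$ can be absorbed into the neighbouring Haar unitaries. The operators (6) are another orthonormal basis of the same algebra, so a unitary on $I_j$ converts one basis into the other. Such a unitary does not change $\Delta^{(k)}$, and we use the basis (6) from now on.

## II. Details of Theorem 1 (Error-function profile)

### A. Notation and lemmas

Write $\langle\cdot\rangle$ for the normalized trace on the $k$ copies of $A$, and $\langle O\rangle_{\rm H}=\operatorname{tr}(\rho^{(k)}_{\rm Haar}O)$. Let $\tau_j$ be the normalized partial trace over the $k$ copies of $I_j$. For $k\le D$ put
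$$L_j=\prod_{i=1}^j\frac{F_i}{G_{i-1}},\qquad\text{so that}\qquad\Lambda=\frac{\gamma L_m}{G_m}.$$
Section III shows that $L_j\ge0$ and $\langle L_j\rangle=1$.

Fix $j$. The operator $\Theta^{\alpha\beta}=q_jQ_j((\alpha\beta))-1$ acts on copies $\alpha$ and $\beta$ of $I_j$. The normalized partial trace of $Q_j((\alpha\beta))$ over either copy is $1/q_j$. Also $q_j^2\langle Q_j((\alpha\beta))^2\rangle=d_j$ for both parities of $\ell_j$. Hence
$$\operatorname{tr}_\alpha\Theta^{\alpha\beta}=\operatorname{tr}_\beta\Theta^{\alpha\beta}=0,\qquad\langle(\Theta^{\alpha\beta})^2\rangle=d_j-1,\qquad\|\Theta^{\alpha\beta}\|\le q_j+1.\tag{S2}$$
In particular, a product of $\Theta$'s has zero trace if some copy occurs in exactly one factor.

Define
$$J_\alpha=\frac1D\sum_{\beta<\alpha}P_{j-1}((\alpha\beta)),\qquad W_\alpha=\frac1D\sum_{\beta<\alpha}P_{j-1}((\alpha\beta))\,\Theta^{\alpha\beta}.$$
By Eq. (S2),
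$$\tau_jW_\alpha=0,\qquad\sum_\alpha\tau_j(W_\alpha^2)=v_j.\tag{S3}$$
For a fixed string $s$, the map $\pi\mapsto P_{j-1}(\pi)Q_j(\pi)$ is a representation of the stabilizer of $s$ and vanishes outside it. That stabilizer is a product of at most two symmetric groups. Equation (S1) therefore gives
$$G_{j-1}=\prod_\alpha(1+J_\alpha),\qquad F_j=\prod_\alpha(1+J_\alpha+W_\alpha),\tag{S4}$$
and the factors within each product commute. Since $4\le q_j^2\le4(d_j-1)$,
$$\max\big\{k/D,\ \|J_\alpha\|,\ \|J_\alpha+W_\alpha\|\big\}\le\frac{(k-1)q_j}{D}\le\sqrt{8v_j}\le\eta,\qquad\eta:=\sigma\sqrt{8/m_*}.\tag{S5}$$

**Lemma 2.** *If $k\le D/28000$ and $4k\,0.9^m\le1$, then $\|\rho^{(k)}_{\mathcal E}-\tilde\rho^{(k)}\|_1\le4k\,0.9^m$. Without these conditions, $\|\rho^{(2)}_{\mathcal E}-\tilde\rho^{(2)}\|_1\le2^{1-m/2}$.*

**Lemma 3.** *If $\eta\le\frac12$, then $\langle|L_b-1|\rangle\le2(v_1+\dots+v_b)^{1/2}$ for every $b\le m$.*

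**Lemma 4.** *If $\eta\le\frac12$ and $n_{j-1}^2\ge k$, then*
$$\log(F_j/G_{j-1})=y_j-\tfrac12w_j+e_j,$$
*where $y_j,w_j,e_j$ are Hermitian operators on the copies of $I_1,\dots,I_j$ satisfying*
$$\tau_jy_j=0,\qquad\tau_j(y_j^2)=\tau_jw_j=v_j,\qquad\langle y_j^4\rangle+\langle w_j^2\rangle\le Cv_j^2,\qquad\langle|e_j|\rangle\le5\eta v_j.$$
*The $y_j$ commute with each other and with all $F_i$ and $G_i$.*

By passing to subsequences, it suffices to prove Eq. (2) when $\sigma$ is bounded and when $\sigma\to\infty$. Since $k\ge2$, the hypothesis implies $m\ge m_*\to\infty$. Put $f(x)=(1-x)_+$. Because $\Delta^{(k)}=\operatorname{tr}(\rho^{(k)}_{\rm Haar}-\rho^{(k)}_{\mathcal E})_+$, Theorem 2 gives, for $k\le D$,
$$\big|\Delta^{(k)}-\langle f(\Lambda)\rangle_{\rm H}\big|\le\big\|\rho^{(k)}_{\mathcal E}-\tilde\rho^{(k)}\big\|_1.\tag{S6}$$

### B. Bounded $\sigma$

Here $\eta=o(\sigma)$ and $\eta\to0$. By Eq. (S5), Theorem 2 and Lemma 2 eventually apply, and the right side of Eq. (S6) is $O(k\,0.9^m)$. Choose
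$$b=\big\lceil\sqrt{m_*\log k}\,\big\rceil,\qquad h=m-b.$$
Then $k^22^{-b}\to0$ and $b=o(m_*)$. In particular, any $b$ of the $v_j$ sum to $o(\sigma^2)$.

*Step 1: reflecting the right end.* Let $\bar P_j(\pi)$ permute the copies of $I_{j+1}\cup\dots\cup I_m$. Let $\bar Q_j$ be $Q_j$ with the roles of $\mu$ and $\nu$ exchanged. Then
$$P_j(\pi)P_m(\pi^{-1})=\bar P_j(\pi^{-1}),\qquad P_{j-1}(\pi)Q_j(\pi)P_m(\pi^{-1})=\bar Q_j(\pi^{-1})\bar P_j(\pi^{-1}).$$
Every $P_m(\pi)$ is the identity on the symmetric subspace, which supports $\rho^{(k)}_{\rm Haar}$. On that subspace, therefore, $\prod_{j>h}F_j/G_j$ equals $\bar L$, the operator $L_b$ of the reflected chain, and
$$\Lambda=\gamma\cdot\frac{L_h}{L_b}\cdot L_b\cdot\bar L\cdot G_h^{-1}.\tag{S7}$$
The operator $\bar L$ acts only on the last $b$ intervals, and the other factors act only on the first $h$. All the factors are positive, commute with one another, and preserve the symmetric subspace.

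*Step 2: replacing the Haar moment by the trace.* Trace out from $\rho^{(k)}_{\rm Haar}$ all copies of some intervals, of total dimension $n'\ge2^b$. The result is the maximally mixed state multiplied by $\gamma^{-1}\sum_\pi(n')^{-|\pi|}P(\pi)$, where $P$ permutes the copies of the remaining intervals. By Eq. (S1), this factor differs from the identity by $O(k^22^{-b})$ in operator norm. Hence
$$\langle O\rangle_{\rm H}=(1+o(1))\langle O\rangle,\tag{S8}$$
uniformly over all $O\ge0$ that act trivially on at least $b$ intervals.

*Step 3: discarding the ends.* Lemma 3 gives $\langle|L_b-1|\rangle+\langle|\bar L-1|\rangle=o(\sigma)$. The Gram matrix $\langle P_h(\pi)^\dagger P_h(\pi')\rangle=n_h^{-|\pi^{-1}\pi'|}$ has row sums at most $e^{k^2/2n_h}\le2$. Thus
$$\langle(G_h-1)^2\rangle\le2\sum_{\pi\ne1}D^{-2|\pi|}=O(k^2/D^2)=o(\sigma^2).$$
Also $\gamma-1=O(k^22^{-m})=O(k\,0.9^m)$.

For $x,x'\ge0$ we have $|f(xx')-f(x)|\le|x'-1|$. Use this inequality to remove $\gamma$, $L_b$, $\bar L$ and $G_h^{-1}$ from Eq. (S7), the last by multiplying by $G_h$. With Eq. (S8) we obtain
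$$\Delta^{(k)}=(1+o(1))\langle f(L_h/L_b)\rangle+o(\sigma)+O(k\,0.9^m).\tag{S9}$$

*Step 4: the Gaussian limit.* All sums in this step run over $b<j\le h$, where Lemma 4 applies. Let $T=\sum_jy_j$. The operators $w_j-v_j$ are mutually orthogonal, because $\tau_j(w_j-v_j)=0$. Hence
$$\Big\langle\Big(\sum_j(w_j-v_j)\Big)^2\Big\rangle\le C\sum_jv_j^2\le\frac{C\sigma^4}{m_*}.$$
Moreover $\sum_jv_j=(1-o(1))\sigma^2$ and $\sum_j\langle|e_j|\rangle\le5\eta\sigma^2$. Consequently
$$\big\langle\big|\log(L_h/L_b)-T+\sigma^2/2\big|\big\rangle=o(\sigma^2).\tag{S10}$$

Fix $u\in\mathbb R$, and let $\phi_j=\langle\exp(iu\sum_{b<j'\le j}y_{j'}/\sigma)\rangle$. Expand the last factor $e^{iuy_j/\sigma}$ to second order and apply $\tau_j$. Lemma 4 gives
$$\phi_j=\Big(1-\frac{u^2v_j}{2\sigma^2}\Big)\phi_{j-1}+O\big(|u|^3(v_j/\sigma^2)^{3/2}\big).$$
The errors sum to $O(|u|^3m_*^{-1/2})$, so $\phi_h\to e^{-u^2/2}$. The spectral distribution of $T/\sigma$ therefore tends to the standard normal law. Its second moment is at most 1, so the convergence also holds in Wasserstein-1 distance.

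The function $x\mapsto f(e^x)$ is 1-Lipschitz, and $T$ commutes with $L_h/L_b$. Equations (S10) and (7) now give
$$\langle f(L_h/L_b)\rangle=\big\langle f\big(e^{T-\sigma^2/2}\big)\big\rangle+o(\sigma^2)=\operatorname{erf}\!\big(\sigma/\sqrt8\big)+o(\sigma).$$
For bounded $\sigma$ we have $\sigma=O(\operatorname{erf}(\sigma/\sqrt8))$. Together with Eq. (S9), this proves Eq. (2).

### C. Diverging $\sigma$

We must show that $\Delta^{(k)}\to1$. Write $\sigma_k$ to display the order. After passing to a further subsequence, either $\sigma_2$ is bounded or $\sigma_2\to\infty$.

Suppose $\sigma_2$ is bounded. Fix $M>0$, and let $k'\ge2$ be the least order with $\sigma_{k'}\ge M$. Eventually $k'\le k$. Also $\sigma_{k'}\le\max(\sigma_2,\sqrt3M)$, so Section II B applies to $k'$. Monotonicity in the order gives $\liminf\Delta^{(k)}\ge\operatorname{erf}(M/\sqrt8)$. Now let $M\to\infty$.

If $\sigma_2\to\infty$, monotonicity lets us take $k=2$. Then $F_j/G_{j-1}=1+x_j$, with $x_j=W_2/(1+J_2)$, and $W_2$ commutes with $J_2$. Since $2\le q_j\le D$, we have
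$$F_j\ge0,\qquad\|W_2\|\le\tfrac32,\qquad\tfrac12\le1+J_2\le\tfrac32.$$
Thus $-1\le x_j\le3$. Equation (S3) gives $\tau_jx_j=0$ and $\tau_j(x_j^2)\ge4v_j/9$.

On $[-1,3]$ we have $\sqrt{1+x}\le1+x/2-x^2/18$. Tracing out the intervals from right to left therefore yields
$$\big\langle\sqrt{L_m}\big\rangle\le\prod_j(1-2v_j/81)\le e^{-2\sigma_2^2/81}.$$
Because $\Lambda\le3L_m$ and $\rho^{(2)}_{\rm Haar}\le2/d^2$, it follows that $\langle\sqrt\Lambda\rangle_{\rm H}\to0$. Since $f(x)\ge1-\sqrt x$, Eq. (S6) and the second bound of Lemma 2 give $\Delta^{(2)}\to1$. This completes the proof of Eq. (2).

For isolated spins, $m=m_*=N_A$ and $\sigma/\sqrt8=\sqrt{k(k-1)N_A}/2^{t+2}$. The error function is then at least a constant times $2^{-t}$. As $0.9<2^{-1/7}$, the additive error in Eq. (2) is negligible in comparison when $t\le N_A/7$. This proves Eq. (3). ∎

## III. Proof of Theorem 2 (Factorization of the moments)

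The operators $F_j$ and $G_j$ are Hermitian because $|\pi^{-1}|=|\pi|$ and $Q_j(\pi)^\dagger=Q_j(\pi^{-1})$. For $k\le D$, Eq. (S1) shows that $\sum_\pi D^{-|\pi|}\pi$ is positive definite in every unitary representation.

Call an operator *$j$-symmetric* if it acts only on the copies of $I_1,\dots,I_j$ and commutes with every $P_j(\pi)$. Both $F_j$ and $G_j$ are $j$-symmetric, since conjugation by $P_j(\pi)$ permutes their terms. A $j$-symmetric operator commutes with $P_i(\pi)$ for $i\ge j$ and with $Q_i(\pi)$ for $i>j$. It therefore commutes with $G_i$ for $i\ge j$, with $F_i$ for $i>j$, and with $\rho^{(k)}_{\rm Haar}$. This proves all the commutation claims.

Let $\Xi$ be any $n\times D$ matrix and $O$ any operator on $(\mathbb C^D)^{\otimes k}$. For Haar-random $\mathcal U$, the Collins–Śniady formula [21] gives
$$\mathbb E\,(\Xi\mathcal U)^{\otimes k}O\,(\Xi\mathcal U)^{\dagger\otimes k}=(\Xi\Xi^\dagger)^{\otimes k}\,G^{-1}D^{-k}\sum_\pi\operatorname{tr}[OP(\pi^{-1})]\,P(\pi).\tag{S11}$$
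Here $P$ permutes tensor factors, and $G=\sum_\pi D^{-|\pi|}P(\pi)$ acts on $(\mathbb C^n)^{\otimes k}$. To check Eq. (S11), note that neither side changes when $O$ is replaced by its Haar twirl. The twirl is a combination of permutation operators, and for those the identity is immediate.

Let $\Xi_j$ be the $n_j\times D$ matrix with rows
$$\langle a_1\cdots a_j|\,\Xi_j=n_j^{-1/2}\,\langle0|\,\mathcal U_0K_{a_1}\mathcal U_1\cdots K_{a_j}\mathcal U_j .$$
Its law is invariant under right multiplication by unitaries. Put $\omega_j=\Xi_j\Xi_j^\dagger$. As an operator on $I_j$, its $(a,a')$ block is $d_j^{-1}\Xi_{j-1}K_aK_{a'}^\dagger\Xi_{j-1}^\dagger$. Since $\sum_aK_aK_a^\dagger=d_j$, each $\omega_j$ has unit trace.

From Eq. (6),
$$K_aK_{a'}^\dagger=q_j\,\delta_{ss'}\delta_{\nu\nu'}\,\mathbb 1_{D/q_j}\otimes|s,\mu\rangle\langle s,\mu'|.$$
For $k$-tuples $\mathbf a,\mathbf a'$ of labels of $I_j$, this gives
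$$D^{-k}\operatorname{tr}\Big[\Big(\bigotimes_\alpha K_{a_\alpha}K_{a'_\alpha}^\dagger\Big)P(\pi^{-1})\Big]=\Big(\frac{q_j}{D}\Big)^{|\pi|}\langle\mathbf a|Q_j(\pi)|\mathbf a'\rangle.$$
Applying Eq. (S11) block by block, we find
$$\mathbb E\,\omega_j^{\otimes k}=d_j^{-k}\,\big(\mathbb E\,\omega_{j-1}^{\otimes k}\big)\,G_{j-1}^{-1}F_j.$$
As $\omega_0=1$, it follows that $\mathbb E\,\omega_j^{\otimes k}=n_j^{-k}L_j$. In particular, $L_j\ge0$ and $\langle L_j\rangle=1$.

Finally, $|\xi\rangle=\sqrt D\,\Xi_m|+\rangle$. Equation (S11) with $O=(|+\rangle\langle+|)^{\otimes k}$ gives
$$\tilde\rho^{(k)}=d^{-k}L_mG_m^{-1}\sum_\pi P_m(\pi)=\gamma L_mG_m^{-1}\rho^{(k)}_{\rm Haar}.\qquad∎$$

## IV. Proof of Lemmas

### A. Lemma 1 (The algebra of an interval)

Following Ref. [3], let $V_p=U^pZ_tU^{-p}$. Then $\mathcal U(a)=V_1^{a_1}\cdots V_\ell^{a_\ell}U^\ell$. Multiplying on both sides by powers of $U$ removes $U^\ell$ and shifts the indices to $r-\ell+1,\dots,r$.

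We claim that
$$V_p=X_{t-p+1}\otimes O_p\quad(1\le p\le t),\qquad V_{-p}=Z_{t-p}\otimes O'_p\quad(0\le p<t),$$
where $O_p$ and $O'_p$ act on the sites to the right of the displayed one. This holds for $V_1=X_t$ and $V_0=Z_t$. Under conjugation by $U$, the CZ layer attaches $Z_{i-1}$ to a leftmost factor $X_i$, and the Hadamard layer turns it into $X_{i-1}$. Under conjugation by $U^{-1}$, the Hadamard layer turns a leftmost $Z_i$ into $X_i$, and the CZ layer attaches $Z_{i-1}$. The claim follows by induction.

Thus the $\ell$-th member $V$ of the sequence $V_0,V_1,V_{-1},V_2,V_{-2},\dots$ lies in $\mathcal A_\ell$ and is orthogonal to $\mathcal A_{\ell-1}$. Because $\mathcal A_{\ell-1}$ is a $*$-algebra, both $V\mathcal A_{\ell-1}$ and $\mathcal A_{\ell-1}V$ are orthogonal to it. Each new member is unitary and enters at one end of the ordered product. By induction, the $2^\ell$ ordered products are orthonormal and lie in $\mathcal A_\ell$. They form a basis by dimension counting. ∎

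### B. Lemma 2 (Born weights)

The density matrices $\varrho_j=\Xi_j^\dagger\Xi_j$ on the dual chain satisfy
$$\varrho_j=\mathcal U_j^\dagger\,\mathcal C_j(\varrho_{j-1})\,\mathcal U_j,\qquad\mathcal C_j(O)=d_j^{-1}\sum_aK_a^\dagger OK_a.$$
The map $\mathcal C_j$ depolarizes the last $\lfloor\ell_j/2\rfloor$ sites and, for odd $\ell_j$, dephases the preceding one. It is an orthogonal projection whose range commutes with $Z_t$. Hence $\|\mathcal C_j(O)\|_2\le\|\mathcal D(O)\|_2$, where $\mathcal D(O)=(O+Z_tOZ_t)/2$ and $\|\cdot\|_2$ is the unnormalized Hilbert–Schmidt norm.

Let $u_j=\|\varrho_j-\mathbb 1/D\|_2$, so that $u_0\le1$. We can write $\varrho_j-\mathbb 1/D=u_j\,\mathcal U_j^\dagger O\,\mathcal U_j$, with $O$ Hermitian, traceless and of norm 1. Both $u_j$ and $O$ are determined by $\mathcal U_0,\dots,\mathcal U_{j-1}$. Then
$$u_{j+1}\le u_j\,\varphi(\mathcal U_j),\qquad\varphi(\mathcal U)=\|\mathcal D(\mathcal U^\dagger O\,\mathcal U)\|_2\le1.$$
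Conjugation acts irreducibly on traceless matrices, so $\mathbb E\varphi^2=(D^2/2-1)/(D^2-1)\le\frac12$. In particular $\mathbb Eu_m^2\le2^{-m}$.

A function on $\mathrm U(D)$ that is $\kappa$-Lipschitz for the Hilbert–Schmidt distance exceeds its mean by $\delta$ with probability at most $e^{-D\delta^2/12\kappa^2}$ [22, Corollary 17]. Our $\varphi$ is 2-Lipschitz. Taking $\delta=0.09$ gives, for $1\le p\le D/14000$,
$$\mathbb E\varphi^p\le0.8^p+e^{-D/6000}\le0.9^p,\qquad\text{hence}\qquad\mathbb Eu_m^p\le0.9^{\,pm}.$$

Now let $x=\langle\xi|\xi\rangle=D\langle+|\varrho_m|+\rangle$. Averaging over $\mathcal U_m$ alone gives
$$\mathbb E_{\mathcal U_m}(x-1)^p=\frac{u_m^pD^p}{D(D+1)\cdots(D+p-1)}\sum_{\pi\in S_p}\ \prod_{\text{cycles }c\text{ of }\pi}\operatorname{tr}O^{\operatorname{length}(c)}.$$
Every trace has modulus at most 1. So this is at most $p!\,u_m^p$ in modulus, and at most $u_m^2$ when $p=2$.

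We have $\|\rho^{(k)}_{\mathcal E}-\tilde\rho^{(k)}\|_1\le\mathbb E|x-x^k|$. For $k=2$, the Cauchy–Schwarz inequality bounds this by $(\mathbb Ex^2)^{1/2}2^{-m/2}\le2^{1-m/2}$.

For general $k$, note that $x$ lies between $1$ and $x^k$. Under the stated hypotheses,
$$\mathbb E|x-x^k|\le\sum_{p=1}^k\binom kp\big(\mathbb E(x-1)^{2p}\big)^{1/2}\le\sum_{p\ge1}(2k\,0.9^m)^p\le4k\,0.9^m,$$
where we used $\sqrt{(2p)!}\le2^pp!$. ∎

### C. Lemma 3 (Short segments)

Fix $j$ and $\alpha$. For $0\le\theta\le1$, the operator $M_\theta=1+J_\alpha+\theta W_\alpha$ satisfies $M_\theta\ge\frac12$, by Eq. (S5). Let $\Phi(\theta)=\langle\log M_\theta\rangle$. Since $\tau_jW_\alpha=0$ and $M_0$ acts trivially on the copies of $I_j$,
$$\Phi'(0)=\langle M_0^{-1}W_\alpha\rangle=0,\qquad|\Phi''(\theta)|=\langle(M_\theta^{-1}W_\alpha)^2\rangle\le4\langle W_\alpha^2\rangle.$$
Thus $\Phi(0)-\Phi(1)\le2\langle W_\alpha^2\rangle$. Summing over $\alpha$ and $j\le b$, with Eqs. (S3) and (S4), gives
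$$-\langle\log L_b\rangle\le2(v_1+\dots+v_b).$$
Because $\langle L_b\rangle=1$, the left side is a relative entropy. Pinsker's inequality, $\langle|L_b-1|\rangle^2\le-2\langle\log L_b\rangle$, finishes the proof. ∎

### D. Lemma 4 (Increments of the log-likelihood)

Define
$$y_j=\sum_\alpha W_\alpha,\qquad w_j=\sum_\alpha\big(W_\alpha^2+J_\alpha W_\alpha+W_\alpha J_\alpha\big),$$
and let $e_j$ be the remainder. The identities for $\tau_jy_j$, $\tau_j(y_j^2)$ and $\tau_jw_j$ follow from Eqs. (S2) and (S3).

*The remainder.* For $|x|\le\frac12$ we have $|\log(1+x)-x+x^2/2|\le|x|^3$. Apply this to each factor in Eq. (S4). By Eqs. (S5) and (S3),
$$\langle|e_j|\rangle\le\eta\sum_\alpha\big\langle(J_\alpha+W_\alpha)^2+J_\alpha^2\big\rangle=\eta\Big(v_j+2\sum_\alpha\langle J_\alpha^2\rangle\Big).$$
A 3-cycle has normalized trace $n_{j-1}^{-2}\le1/k$, so
$$D^2\langle J_\alpha^2\rangle=(\alpha-1)+(\alpha-1)(\alpha-2)\,n_{j-1}^{-2}\le2(\alpha-1).$$
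Hence $\sum_\alpha\langle J_\alpha^2\rangle\le2v_j$, and $\langle|e_j|\rangle\le5\eta v_j$.

*Higher moments.* By Eq. (S5), $k^2(q_j+1)^2/D^2\le Cv_j$. In the expansion of $\langle y_j^4\rangle$, a term survives only if each copy that appears occurs in at least two of the four factors $\Theta$. Such a term involves at most four copies, so there are at most $Ck^4$ of them. Each has modulus at most $(q_j+1)^4/D^4$. Thus $\langle y_j^4\rangle\le Cv_j^2$.

In $\langle W_\alpha^4\rangle$ the four indices $\beta$ must coincide in pairs, so $\langle W_\alpha^4\rangle\le3k^2(q_j+1)^4/D^4$. The triangle inequality gives $\langle(\sum_\alpha W_\alpha^2)^2\rangle\le Cv_j^2$. The rest of $w_j$ is
$$\frac1D\sum_{\beta<\alpha}\big\{J_\alpha,P_{j-1}((\alpha\beta))\big\}\,\Theta^{\alpha\beta}.$$
Its terms are mutually orthogonal by Eq. (S2), and $\|J_\alpha\|\le k/D$. Its mean square is therefore at most $4v_jk^2/D^2\le Cv_j^2$. Hence $\langle w_j^2\rangle\le Cv_j^2$.

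*Commutation.* The operator $y_j$ is a sum over all transpositions. It is therefore $j$-symmetric, and it commutes with every $(j-1)$-symmetric operator. By the argument of Section III, it commutes with all the other $y_i$, all the $G_i$, and all $F_i$ with $i\ne j$. For $F_j$, write $y_j=\sum_\alpha(J_\alpha+W_\alpha)-\sum_\alpha J_\alpha$. The first sum commutes with $F_j$ by Eq. (S4), and the second is $(j-1)$-symmetric. ∎
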